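# CROSS-VALIDATION FOR DEPENDENT DATA: EXACT CONDITIONS ON THE KERNEL AND THE LEAVE-OUT SEQUENCE

Claude

*Autonomous unpublished manuscript*

We study leave-out cross-validation for a kernel estimator of order $\nu$ of a smooth density on $\mathbb R^q$. The data are stationary and $\rho^*$-mixing at an unspecified rate, and their differences have uniformly bounded densities. For a leave-out sequence $l_n\le n/2$, a polynomial range of bandwidths and a mildly regular kernel of compact support, the selected bandwidth is asymptotically optimal for all such data if and only if the kernel has an integrable Fourier transform and $l_n=O(n^{q/(2\nu+q)})$. The rectangular kernel therefore fails on the line, and the spherical Epanechnikov kernel fails in dimension three. Further examples show that no polynomial rate of strong mixing secures optimality for all Hölder continuous kernels.

*Key words and phrases.* Kernel density estimation, bandwidth selection, cross-validation, interlaced mixing, strong mixing, counterexample.

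## 1. Introduction

Suppose that $X_1,\dots,X_n$ are observations from a stationary sequence in $\mathbb R^q$ with marginal density $f$. For any function $J$ write $J_h(x)=h^{-q}J(x/h)$. The estimator with kernel $K$ and its integrated squared error are

$$f_{n,h}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=\int(f_{n,h}-f)^2 .$$

Hart and Vieu (1990) adapted the cross-validation rule of Rudemo (1982) and Bowman (1984) to dependent data by discarding pairs of observations that are close in time. With unit weight function their criterion is

$$CV_l(h)=\int f_{n,h}^2-\frac2{N_l}\sum_{|i-j|>l}K_h(X_i-X_j),\qquad N_l=(n-l)(n-l-1).$$

They proved that its minimizer is asymptotically optimal under a polynomial rate of strong mixing.

Two of their hypotheses look like artifacts of the proof. Their (K.6) asks that the Fourier transform of $K$ be integrable, and is used for a covariance inequality. Independent data need no such condition [Stone (1984), Nolan and Pollard (1987)]. Their (L.1) limits the growth of $l=l_n$, although a larger $l_n$ should only weaken the dependence within the pairs that remain.

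We show that, when no mixing rate is specified, restrictions of both kinds are necessary, and we find their exact form. Over the $\rho^*$-mixing sequences of Section 2, cross-validation is always optimal precisely when (K.6) holds and $l_n=O(n^{q/(2\nu+q)})$. For a smooth second-order kernel on the line the boundary is $l_n=O(n^{1/5})$. Beyond it there are data for which ordinary cross-validation is optimal and the leave-out version is not. The counterexamples, stated in Section 3, have any prescribed smooth marginal density and arbitrarily small maximal correlations. For suitable kernels they also have any prescribed polynomial rate of strong mixing. Proofs are in Section 4.

Among later studies of dependent data, Kim and Cox (1997) treat convergence rates of the leave-out rule. Hall, Lahiri and Truong (1995) and Claeskens and Hall (2002) treat functions of Gaussian processes, and Lerasle (2011) treats model selection under polynomial mixing. Conditions on the kernel recur in the theory of $U$- and $V$-statistics under strong mixing: Dehling and Wendler (2010) assume a continuity property, and Shen, Han and Witten (2020) a Fourier condition. The link between such Fourier conditions and bilinear inequalities is classical [see Bennett (1977) on Toeplitz Schur multipliers]. We know of no earlier result showing that either hypothesis is needed for bandwidth selection itself.

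## 2. Exact conditions for optimality

**2.1. Dependence structures.** Let $\rho^*(m)$ be the supremum of the correlation between square integrable functions of $(X_i)_{i\in S}$ and of $(X_i)_{i\in S'}$, over all sets $S,S'\subset\mathbb Z$ at distance at least $m$. The sets may be interlaced. The sequence is $\rho^*$-mixing if $\rho^*(m)\to0$. The strong mixing coefficient $\alpha(m)$ is the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\sigma(X_i,i\le0)$ and $E'\in\sigma(X_i,i\ge m)$. One has $4\alpha(m)\le\rho^*(m)$; see Bradley (2005).

We denote by $\mathcal P(f)$ the class of strictly stationary $\rho^*$-mixing sequences with marginal density $f$ for which the differences $X_r-X_0$, $r\ge1$, have densities bounded uniformly in $r$.

**2.2. Asymptotic optimality.** Write $\hat J(u)=\int e^{-iu\cdot x}J(x)\,dx$. Let $J^{+\delta}(x)$ and $J^{-\delta}(x)$ be the supremum and infimum of $J$ over the open ball of radius $\delta$ about $x$. Conditions (A.1)–(A.4) are assumed throughout.

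(A.1) $K$ is bounded, even and compactly supported, and $\int K=1$. Its moments of degrees $1,\dots,\nu-1$ vanish and some moment of degree $\nu\ge2$ does not.

(A.2) $\int(K^{+\delta}-K^{-\delta})=O(\delta^\sigma)$ as $\delta\to0$, for some $\sigma>0$.

(A.3) $f$ and its partial derivatives up to order $\nu$ are bounded, continuous and square integrable.

Condition (A.2) admits Hölder continuous kernels and uniform kernels on balls or cubes. By Taylor's formula, $\|K_h*f-f\|_2^2\sim b_fh^{2\nu}$ as $h\to0$. Here $b_f>0$, since it is the squared $L^2$ norm of a nonzero polynomial times $\hat f$. Put

$$h_n=n^{-1/(2\nu+q)},\qquad M_n(h)=\frac{\|K\|_2^2}{nh^q}+b_fh^{2\nu},\qquad M(\lambda)=\frac{\|K\|_2^2}{\lambda^q}+b_f\lambda^{2\nu}.$$

Then $nM_n(\lambda h_n)=h_n^{-q}M(\lambda)$. Let $\lambda_0$ minimize $M$. The range of bandwidths is to contain $\lambda_0h_n$ in its interior.

(A.4) $H_n=[An^{-a},Bn^{-b}]$, where $A,B>0$ and $0<b\le1/(2\nu+q)\le a<1/q$. If $a=1/(2\nu+q)$ then $A<\lambda_0$, and if $b=1/(2\nu+q)$ then $B>\lambda_0$.

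Since $K$ may be discontinuous, $\hat h(l)$ denotes any measurable choice of a point of $H_n$ where $CV_l$ is within $1/n$ of its infimum over $H_n$. Set

$$\mathcal R_n(l)=\mathrm{ISE}(\hat h(l))\Big/\inf_{h\in H_n}\mathrm{ISE}(h).$$

**THEOREM 1.** *Assume* (A.1)–(A.4)*, and let $l_n$ be integers with $0\le l_n\le n/2$. The following are equivalent.*

(a) *$\mathcal R_n(l_n)\to1$ almost surely for every sequence in $\mathcal P(f)$.*

(b) *$\mathcal R_n(l_n)\to1$ in probability for every sequence in $\mathcal P(f)$.*

(c) *$\int|\hat K|<\infty$ and $l_n=O(n^{q/(2\nu+q)})$.*

**REMARK 2.1** (Standard kernels). The kernel proportional to $(1-|x|^2)^s$ on the unit ball has Fourier transform proportional to $|u|^{-q/2-s}$ times a Bessel function of $|u|$. This is integrable exactly when $s>(q-1)/2$. Thus (c) excludes the uniform kernel in every dimension, the Epanechnikov kernel exactly when $q\ge3$, and the biweight kernel exactly when $q\ge5$.

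**REMARK 2.2** (The leave-out sequence). The bound on $l_n$ is needed only for slowly mixing data. If $\hat K$ is integrable and $\rho^*(m)=o(1/\log m)$, the proof gives optimality for all $l_n\le n/2$. The class $\mathcal P(f)$ uses a stronger coefficient than that of Hart and Vieu but requires no rate, so neither theorem contains the other.

## 3. Counterexamples

Put $A_*=A$ if $a=1/(2\nu+q)$ and $A_*=0$ otherwise, and let $M(0)=\infty$. Then $M(A_*)/M(\lambda_0)>1$.

**THEOREM 2.** *Assume* (A.1)–(A.4)*, let $0<\eta\le1/2$, and consider either of two situations.*

(i) *$\int|\hat K|=\infty$, and $\mathcal L_n=\{0,1,\dots,\lfloor n/2\rfloor\}$.*

(ii) *$l_n\le n/2$ is a sequence with $l_nh_n^q$ unbounded, and $\mathcal L_n=\{l_n\}$.*

*Then there is a sequence in $\mathcal P(f)$ with $\rho^*(1)\le\eta$ such that*

$$\text{the density of }X_i\text{ given }(X_j)_{j<i}\text{ lies between }(1-\eta)f\text{ and }(1+\eta)f,\tag{3.1}$$

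*and such that, almost surely along nonrandom sample sizes $n=n_k\to\infty$,*

$$\max_{l\in\mathcal L_n}\hat h(l)/h_n\to A_*,\qquad \min_{l\in\mathcal L_n}\mathcal R_n(l)\to M(A_*)/M(\lambda_0).$$

The loss ratio thus tends to infinity along $n_k$ when $a>1/(2\nu+q)$. In situation (i) no choice of $l\le n/2$ helps, even one based on the data.

**THEOREM 3.** *In each of the following cases situation* (i) *holds, and the sequence in Theorem* 2 *can be chosen so that also $\alpha(m)\le m^{-t}$ for all $m\ge1$.*

(a) *$K(x)=P(|x|^2)(1-|x|^2)^s1_{\{|x|<1\}}$ has order $\nu$, where $P$ is a polynomial with $P(1)\ne0$, $0\le s<(q-1)/2$, and*

$$0<t<\frac{\nu(q-1-2s)}{(2\nu+q)(1+2s)}.$$

(b) *$q=1$, $\nu=2$, $0<s<1/4$, $0<t<(1-2s)/(5s)$, and $K$ is the kernel* (4.14)*, an even probability density that is Hölder continuous with exponent $s$.*

**REMARK 3.1.** For $q=1$, $\nu=2$, $a=b=1/5$ and $l_n\le n^{1/20}$, Hart and Vieu allow $\alpha(m)=O(m^{-t})$ with $t>922$. Take $s=1/5000$ and $t=999$ in (b). Take $f$ of compact support, so that the unit weight can be replaced by the indicator of a large interval. All their hypotheses then hold except Lipschitz continuity and (K.6), and their conclusion is false. These two hypotheses therefore cannot be replaced by the Hölder condition of Stone (1984).

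**REMARK 3.2.** For the uniform kernel on the ball, (a) allows every $t<2(q-1)/(q+4)$. When $q\ge7$, cross-validation can therefore fail with summable mixing coefficients. We do not claim that the exponents in Theorem 3 are the largest possible.

## 4. Proofs

The letter $C$ denotes finite positive constants that may change from line to line.

**4.1. Proof of the theorems.** Let $d_r$ be the density of $X_r-X_0$ minus the density it would have if the two variables were independent. Define

$$\Delta_l(J,h)=\sum_{l<r<n}\Big(1-\frac rn\Big)\int J_h\,d_r .$$

The theorems follow from three lemmas.

**LEMMA 1.** *Consider a sequence in $\mathcal P(f)$. If $J$ is even, bounded and compactly supported, and $\hat J$ is integrable, then for all $n,m\ge1$, $l\ge0$ and $h>0$,*

$$|\Delta_l(J,h)|\le C\{m+h^{-q}\rho^*(m)\log(2+l/m)\}.$$

Note that $nM_n(h)\ge C^{-1}\max(h^{-q},h_n^{-q})$. Taking $m=\lceil\varepsilon h_n^{-q}\rceil$ with $\varepsilon$ arbitrarily small, we get for such $J$

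$$\sup_{h>0}\frac{|\Delta_{l_n}(J,h)|}{nM_n(h)}\to0\qquad\text{whenever }l_n=O(h_n^{-q}).\tag{4.1}$$

**LEMMA 2.** *For every sequence in $\mathcal P(f)$ there are random variables $Z_{n,l}$, free of $h$, such that almost surely, uniformly in $h\in H_n$ and $l\le n/2$,*

$$\mathrm{ISE}(h)=(1+o(1))M_n(h),\qquad CV_l(h)=(1+o(1))M_n(h)-\frac{4n}{N_l}\Delta_l(K,h)+Z_{n,l}.$$

**LEMMA 3.** *In either situation of Theorem* 2*, fix $\lambda>0$ and $\Lambda\ge1$, and put $h_*=\lambda h_n$. For infinitely many $n$ there is a sequence in $\mathcal P(f)$ that satisfies* (3.1)*,*

$$\rho^*(n+1)=0,\qquad\rho^*(1)\le1/\Lambda,\qquad\sup_r\|d_r\|_\infty\le1/\Lambda,$$

*and*

$$\Delta_l(K,h_*)-\Delta_l(K,h)\ge\Lambda h_*^{-q}\qquad\text{for all }l\in\mathcal L_n,\ h\ge(1+1/\Lambda)h_*.\tag{4.2}$$

*The kernels of Theorem* 3 *fall under situation* (i)*, and for them one may also require $\alpha(1)\le n^{-t}/\Lambda$.*

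Since $N_l\ge n^2/5$ for large $n$, Lemma 2 and (4.1) show that (c) implies (a) in Theorem 1. Clearly (a) implies (b), and Theorem 2 shows that (b) implies (c).

To prove Theorem 2, let $\lambda_k=A_*$ if $A_*>0$ and $\lambda_k=1/k$ otherwise. Put $n_0=1$. Apply Lemma 3 successively with $\lambda=\lambda_k$ and

$$\Lambda=\Lambda_k=\max\{2^k/\eta,\ n_{k-1},\ k4^k\lambda_k^qM(\lambda_k)\}.$$

This gives a sample size $n_k$ and a sequence $X^{(k)}$. We choose $n=n_k>n_{k-1}$ so large that $h_*\in H_n$ and $nM_n(h_*)\ge n_{k-1}$.

Take the sequences $X^{(k)}$ independent. Independently of them, take i.i.d. labels $k(i)$ with $P(k(i)=k)=2^{-k}$, and set $X_i=X_i^{(k(i))}$. This sequence is stationary, has marginal density $f$ and satisfies (3.1). In particular its differences have densities bounded by $2\|f\|_\infty$.

When independent pairs of $\sigma$-fields are joined, the maximal correlation is the supremum of the individual ones, and $\alpha$ is at most their sum [Bradley (2005), Section 5]. With a subscript $k$ for the coefficients of $X^{(k)}$, this gives

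$$\rho^*(m)\le\sup_{k:\,n_k\ge m}\rho_k^*(1),\qquad\alpha(m)\le\sum_{k:\,n_k\ge m}\alpha_k(1).$$

Hence $\rho^*(1)\le\eta$ and $\rho^*(m)\to0$. In the cases of Theorem 3 we also get $\alpha(m)\le m^{-t}$.

Observations with different labels are independent, so $d_r=\sum_k4^{-k}d_r^{(k)}$. Let $n=n_k$. The components with index below $k$ contribute at most $Cn_{k-1}$ to $|\Delta_l(K,h)|$, because their $d_r$ vanish for $r>n_{k-1}$. Those with index above $k$ contribute at most $C$, because their $d_r$ are bounded by $1/n_k$. By (4.2),

$$\Delta_l(K,h_*)-\Delta_l(K,h)\ge(k-C)\,nM_n(h_*)\qquad\text{for }l\in\mathcal L_n,\ h\ge(1+2^{-k})h_*.$$

Lemma 2 now shows that, almost surely for large $k$,

$$CV_l(h)-CV_l(h_*)\ge M_n(h_*)>1/n$$

for all these $l$ and all these $h$ in $H_n$. Thus $An^{-a}\le\hat h(l)\le(1+2^{-k})\lambda_kh_n$ for all $l\in\mathcal L_n$. The expansion of ISE in Lemma 2 completes the proof of Theorems 2 and 3. □

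**4.2. Two tools.** We use the Rosenthal inequality of Utev and Peligrad (2003, Theorem 2.1). If a sequence of centered variables $Z_i$, not necessarily stationary, has $\rho^*(m)\le\rho<1$, then for $p\ge2$

$$E\Big|\sum Z_i\Big|^p\le C(p,m,\rho)\Big\{\Big(\sum EZ_i^2\Big)^{p/2}+\sum E|Z_i|^p\Big\}.\tag{4.3}$$

The first tool is a moment bound for quadratic statistics. Its proof extends the random splitting applied to sums by Bradley (1992) and Bryc and Smoleński (1993). A statistic that can almost be computed from each of two weakly correlated subsamples must be almost constant.

**PROPOSITION 1.** *Let $(X_i)$ be $\rho^*$-mixing and $p\ge2$. For $1\le i,j\le n$ let $\xi_{ij}=\xi_{ji}$ be a function of $(X_i,X_j)$ with $|\xi_{ij}|\le\Gamma$. Put $T=\sum_{i,j}\xi_{ij}$ and*

$$W=\max_{i,\mathcal A}\Big|\sum_{j\in\mathcal A}\xi_{ij}\Big|+\max_i\Big(\sum_j\xi_{ij}^2\Big)^{1/2},$$

*where $\mathcal A$ ranges over the arithmetic progressions in $\{1,\dots,n\}$. Then*

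$$\|T-ET\|_p\le C\sqrt n\,(\|W\|_p+\Gamma),$$

*where $C$ depends only on $p$ and the mixing coefficients.*

PROOF. Choose $m$ with $2\rho^*(m)^{2/p}\le1/2$. Let $S,S'$ be at distance at least $m$. On functions $F'$ of $X_{S'}$, the map $F'\mapsto E(F'\mid X_S)-EF'$ has norm at most $\rho^*(m)$ in $L^2$ and at most 2 in $L^\infty$. By the Riesz–Thorin theorem its norm in $L^p$ is at most $1/2$.

For integers $0\le r<2m$ and $-m<d\le m$, put $i_k=r+2mk$, $j_k=i_k+d$ and $\Xi_{kk'}=\xi_{i_kj_{k'}}$, with value zero if an index is out of range. Then $T$ is the sum of the $4m^2$ quantities $\sum_{k,k'}\Xi_{kk'}$, and it suffices to treat one of them. The pairs $\{i_k,j_k\}$ are at mutual distance at least $m$. By (4.3), the centered diagonal sum has $L^p$ norm at most $C\sqrt n\,\Gamma$.

Let $T'=\sum_{k\ne k'}\Xi_{kk'}$. With independent random signs $\epsilon_k$, put

$$T_\pm=\sum_{k\ne k'}(1\pm\epsilon_k)(1\pm\epsilon_{k'})\Xi_{kk'}.$$

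Given the data, $T_\pm-T'$ is a polynomial of degree two in the signs, without constant term. Its linear coefficients are made of row and column sums of $\Xi$ with the diagonal removed. Its $L^2$ norm is therefore at most $C\sqrt n(W+\Gamma)$. Its $L^p$ norm is at most $p-1$ times its $L^2$ norm [Bonami (1970)]. By Fubini's theorem the signs can be fixed so that

$$\|T_+-T'\|_p+\|T_--T'\|_p\le D:=C\sqrt n(\|W\|_p+\Gamma).$$

Now $F=T_+-ET_+$ and $F'=T_--ET_-$ depend on index sets $S$ and $S'$ at distance at least $m$, and $\|F-F'\|_p\le2D$. Hence

$$\|F\|_p\le\|E(F'\mid X_S)\|_p+2D\le\tfrac12\|F'\|_p+2D\le\tfrac12\|F\|_p+3D.$$

It follows that $\|T'-ET'\|_p\le8D$. □

The second tool builds a sequence with nearly prescribed functions $d_r$, whose mixing coefficients are controlled by a Fourier transform in space and time. Fix a closed ball $Q$, of radius $2r_0$, on which $f\ge f_0>0$. Let $Q'$ be the concentric ball of radius $r_0$, and put $\beta=\frac14\int_{Q'}f$.

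**PROPOSITION 2.** *Let $(c_r)$ be real and vanish outside $\{1,\dots,m\}$. Let $\gamma$ be real, even and bounded, and vanish for $|x|>r_0$. Put $\tilde c_r=\sum_jc_jc_{j+r}$ and*

$$G=\|\hat\gamma\|_\infty,\qquad\omega=G\sup_\theta\Big|\sum_rc_re^{ir\theta}\Big|,\qquad v=\|c\|_2^2\|\gamma\|_2^2+\|c\|_\infty\|\gamma\|_\infty .$$

*There is a constant $C$, depending only on $f$, $Q$ and $\eta$, with the following property. If $v\le1/C$, some sequence in $\mathcal P(f)$ satisfies* (3.1)*, $\rho^*(m+1)=0$,*

$$\rho^*(1)\le C(\omega+v),\qquad\alpha(1)\le C(\omega+me^{-1/(Cv)}),\tag{4.4}$$

*and, for all $r\ge1$, $\|d_r\|_\infty\le C\sqrt v$ and*

$$\big\|d_r-\beta c_r\gamma-\tfrac12\beta\tilde c_r\,\gamma*\gamma\big\|_\infty\le C\big(|c_r|G+|\tilde c_r|G^2+e^{-1/(Cv)}\big).\tag{4.5}$$

PROOF. *Construction.* Let $V_j=(\kappa_j,U_j)$, $j\in\mathbb Z$, be i.i.d., where $\kappa_j$ is uniform on $\{0,1\}$ and $U_j$ is independent of it with density $f$. Let $I_j$ indicate the event $\{\kappa_j=1,\ U_j\in Q'\}$. The measure $\mu(dx)=P(I_j=1,U_j\in dx)$ has mass $2\beta\le1/2$. Define the random functions

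$$\zeta_j=I_j\gamma(\cdot-U_j)-\gamma*\mu,\qquad S_i=\sum_rc_r\zeta_{i-r}.$$

They have mean zero and are supported in $Q$.

Fix a smooth $\varphi$ with $|\varphi|\le\eta f_0/4$, $|\varphi'|\le1$, $\varphi''$ bounded, and $\varphi(x)=x$ on some interval $|x|\le2x_0$, $x_0>0$. Let $\Pi g=(g-|Q|^{-1}\int_Qg)1_Q$, which is an orthogonal projection in $L^2$. Put

$$\psi_i=\Pi\{\varphi(S_i)-E\varphi(S_i)\}.$$

Then $\int\psi_i=0$, $E\psi_i=0$ and $|\psi_i|\le\eta f$. Given $V=(V_j)$, draw the $Y_i$ independently with densities $f+\psi_i$. Set $X_i=U_i$ if $\kappa_i=1$ and $X_i=Y_i$ otherwise.

Given $(V_j,Y_j)_{j<i}$, the density of $X_i$ is $f+\psi_i/2$. This proves (3.1) and shows that the marginal density is $f$. Moreover $X_i$ can be realized as a fixed function of $V_{i-m},\dots,V_i$ and an independent uniform variable. So the sequence is stationary and $\rho^*(m+1)=0$.

The summands of $S_i(y)$ are independent, centered and bounded by $2v$, with total variance at most $Cv$. Fixing one $V_j$ affects only one summand. Also $|\varphi(x)-x|\le2|x|1_{\{|x|>2x_0\}}$. For small $v$, Bernstein's inequality therefore gives, uniformly in $i$, $y$ and $V_0$,

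$$P(|S_i(y)|>x_0)+E\{(\psi_i-\Pi S_i)(y)^2\mid V_0\}\le Ce^{-1/(Cv)}.\tag{4.6}$$

*Proof of* (4.5). Conditioning on the past at time $r$ gives $d_r(z)=\frac12E\psi_r(X_0+z)$. Given $V$, the variable $X_0$ either equals $U_0$ or has density at most $2f$. By (4.6) we may therefore replace $\psi_r$ by $\sum_jc_j\Pi\zeta_{r-j}$, at a cost of $Ce^{-1/(Cv)}$. Write

$$\Pi\zeta_0=I_0\gamma(\cdot-U_0)-R,\qquad R=\gamma*\mu+(I_0-2\beta)\hat\gamma(0)|Q|^{-1}1_Q .$$

By Plancherel's theorem $\|\gamma*\mu\|_2\le CG$, and so $\|R\|_2\le CG$.

The terms with $j<r$ are centered and independent of $X_0$, and contribute nothing to $d_r$. Since $X_0=U_0$ when $I_0=1$, the term $j=r$ contributes $\frac12c_r\{2\beta\gamma(z)+O(G)\}$.

The sum $\Psi$ of the terms with $j>r$ is centered, depends only on $(V_i)_{i<0}$, and has $E\|\Psi\|_2^2\le Cv$. By conditioning on the past at time 0 and using (4.6), its contribution is

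$$\tfrac14E\int\Psi(x+z)\psi_0(x)\,dx=\tfrac14\tilde c_r\,E\int\Pi\zeta_0(x+z)\,\Pi\zeta_0(x)\,dx+O(e^{-1/(Cv)}).$$

The last expectation is $2\beta\,\gamma*\gamma(z)+O(G^2)$. Indeed $R$ is nonrandom on $\{I_0=1\}$, so in the cross terms $I_0\gamma(\cdot-U_0)$ averages to $\gamma*\mu$. This proves (4.5). The bound $\|d_r\|_\infty\le C\sqrt v$ follows from it, because $G\le C\|\gamma\|_2$.

*Proof of* (4.4). Let $F$ be a bounded function of $(X_i)_{i\in\mathcal S}$, with $\mathcal S$ finite, and let $\bar F=E(F\mid V)$. Let $\mathcal T\subset\mathbb Z$ be disjoint from $\mathcal S$. Let $D$ be the random operator from $L^2(\mathcal T\times\mathbb R^q)$ to $L^2(\mathcal S\times Q)$ with kernel

$$D(i,y;j,x)=\varphi\{S_i(y)+c_{i-j}\gamma(y-x)\}-\varphi\{S_i(y)\}.$$

We claim that

$$E\{\bar F-E(\bar F\mid V_j,\,j\notin\mathcal T)\}^2\le C\,E(\|D\|^2F^2).\tag{4.7}$$

For $z=(j,x)$ with $j\in\mathcal T$, $I_j=0$ and $x\in Q'$, let a superscript $z$ mean that $V_j$ has been changed to $(1,x)$. As a function of $V_j$, $\bar F$ is constant on $\{I_j=0\}$, an event of probability at least $1/2$. The inequality of Efron and Stein (1981) thus bounds the left side of (4.7) by

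$$2E\sum_{j\in\mathcal T:\,I_j=0}\int(\bar F^{(j,x)}-\bar F)^2\mu(dx).\tag{4.8}$$

Fix $V$. Then $\bar F^z-\bar F=E(FL_z\mid V)$, where

$$L_z=\prod_{i\in\mathcal S}\frac{(f+\psi_i^z)(Y_i)}{(f+\psi_i)(Y_i)}-1 .$$

The Gram kernel of these variables is

$$E(L_zL_{z'}\mid V)=\prod_{i\in\mathcal S}\{1+k_i(z,z')\}-1,\qquad k_i(z,z')=\int_Q\frac{(\psi_i^z-\psi_i)(\psi_i^{z'}-\psi_i)}{f+\psi_i}.$$

Put $k=\sum_ik_i$. Since $\psi_i^z-\psi_i=\Pi D(i,\cdot\,;z)$, we have $k(z,z)\le2v/f_0\le1$. Also, as an operator for the measure in (4.8), $k$ has norm at most $C\|D\|^2$.

We use two facts due to Schur. Pointwise products of positive semidefinite kernels are positive semidefinite. Pointwise multiplication by such a kernel with diagonal at most 1 does not increase operator norms. By the first fact, the Gram kernel is dominated in the semidefinite order by the pointwise series $\sum_{r\ge1}k^r/r!$. By the second, its norm is at most $(e-1)\|k\|$. Hence the sum in (4.8) is at most $C\|D\|^2E(F^2\mid V)$, which proves (4.7).

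By Taylor's formula,

$$D(i,y;j,x)=\varphi'(S_i(y))\,c_{i-j}\gamma(y-x)+O\{c_{i-j}^2\gamma(y-x)^2\}.$$

Plancherel's theorem for the first term and Young's inequality for the second give $\|D\|\le\omega+Cv$.

Now let $F,F'$ be bounded functions of disjoint finite sets of observations, indexed by $\mathcal S$ and $\mathcal S'$, with mean 0 and variance 1. They are independent given $V$, so $EFF'=E\bar F\bar F'$. By (4.7), $\bar F$ and $\bar F'$ are within $C(\omega+v)$ in $L^2$ of $E(\bar F\mid V_{\mathcal S})$ and $E(\bar F'\mid V_{\mathcal S'})$. These last two variables are independent and centered. This proves the bound on $\rho^*(1)$.

For $\alpha(1)$, let $F$ be an indicator with $\mathcal S\subset[1,\infty)$, and take $\mathcal T=(-\infty,0]$. If $F'$ indicates an event determined by $(X_i)_{i\le0}$, then $\bar F'$ depends only on $V_{\mathcal T}$. So (4.7) gives $|\mathrm{cov}(F,F')|\le C(E\|D\|^2)^{1/2}$.

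For $v\le x_0$, the difference $D(i,y;j,x)-c_{i-j}\gamma(y-x)$ vanishes unless $i\le m$ and $|S_i(y)|>x_0$. It never exceeds $2|c_{i-j}\gamma(y-x)|$ in absolute value. By (4.6), its squared Hilbert–Schmidt norm has expectation at most $Cme^{-1/(Cv)}$. The convolution with $c\gamma$ has norm at most $\omega$, and (4.4) follows. □

**4.3. Proof of Lemma 1.** Fix $u$, and put $Z_j=e^{-iu\cdot X_j}-\hat f(u)$ and $\Gamma_r(u)=EZ_r\overline{Z_0}$. For $r\ge1$, Fourier inversion gives

$$\int J_hd_r=(2\pi)^{-q}\int\hat J(hu)\,\mathrm{Re}\,\Gamma_r(u)\,du.\tag{4.9}$$

Independently of each other and of the data, mark the integers with $+$ or $-$, each with probability $1/(4m)$, and leave the others blank. Let $S_+$ consist of the integers that have a $+$ within distance $m$ and no $-$ within distance $2m$. Define $S_-$ symmetrically. These sets are at distance more than $m$. For $|r|>4m$, the probability $p_r=P(r\in S_+,\,0\in S_-)$ equals $P(0\in S_+)^2$, which exceeds a positive absolute constant.

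Given the marks, consider the sums of $e^{ij\theta}Z_j$ over $S_+\cap[1,n]$ and over $S_-\cap[1,n]$. By (4.3) their covariance has modulus at most $C\rho^*(m)n$. Averaging over the marks,

$$\sup_\theta\Big|\sum_{|r|<n}(1-|r|/n)\,p_r\Gamma_r(u)e^{ir\theta}\Big|\le C\rho^*(m).$$

Let $w_r$ equal 0 for $|r|\le l+4m$, equal 1 for $|r|\ge l+5m$, and be linear in between. The trapezoid $1-w_r$ has Fourier series

$$\frac{\sin\{(2l+9m)\theta/2\}\sin(m\theta/2)}{m\sin^2(\theta/2)},$$

whose $L^1$ norm is at most $C\log(2+l/m)$. So $(w_r)$ is the sequence of Fourier coefficients of a measure whose total variation obeys a bound of the same form. Integrating against this measure gives

$$\Big|\sum_{|r|<n}(1-|r|/n)\,w_r\Gamma_r(u)\Big|\le C\rho^*(m)\log(2+l/m).$$

Now apply (4.9), with $\int|\hat J(hu)|\,du=Ch^{-q}$. Replacing $w_r$ by $1_{\{r>l\}}$ alters at most $5m$ terms with $r\ge1$, and each satisfies $|\int J_hd_r|\le C$. □

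**4.4. Proof of Lemma 2.** Let $J$ be $K$ or $K*K$. Both satisfy (A.2). Put

$$J_h^\circ(x,y)=J_h(x-y)-J_h*f(x)-J_h*f(y)+\int f\,(J_h*f),$$

and $T_l(J,h)=\sum_{|i-j|>l}J_h^\circ(X_i,X_j)$. Then $ET_l(J,h)=2n\Delta_l(J,h)$. We first show that, for every $\varepsilon>0$, almost surely and uniformly in $l$ and $h\in H_n$,

$$T_l(J,h)=2n\Delta_l(J,h)+O(n^{1+\varepsilon}h^{-q/2}).\tag{4.10}$$

We may assume $nh^q\ge1$. Put $\delta=n^{-1/\sigma}$ and let $L$ be either of $J^{\pm\delta}$. For fixed $h$ consider

$$Z=\max_{\mathcal A}\sup_y\Big|\sum_{j\in\mathcal A}\{L_h(y-X_j)-L_h*f(y)\}\Big|,$$

where $\mathcal A$ ranges over the at most $n^3$ progressions of Proposition 1.

Take a lattice with mesh of order $\delta h$, such that each $y$ is within $\delta h$ of a lattice point $y'$. Then $L_h(y-\cdot)$ lies between the two functions $(J^{\pm2\delta})_h(y'-\cdot)$, whose integrals against $f$ differ by at most $C/n$. So $Z$ is at most $C$ plus the maximum modulus of the centered sums formed from these bracketing functions.

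Let $P_{y'}=P(|X_0-y'|\le Ch)$. Then $P_{y'}\le Ch^q$ and $\sum_{y'}P_{y'}\le C\delta^{-q}$. By (4.3), each centered sum has $p$th absolute moment at most $C(n/h^q)^{p/2}h^{-q}P_{y'}$. Hence $EZ^p\le Cn^{C_0}(n/h^q)^{p/2}$, with $C_0$ independent of $p$. Since $p$ may be taken arbitrarily large,

$$\|Z\|_p\le Cn^\varepsilon(n/h^q)^{1/2}\qquad\text{for all }p\ge2,\ \varepsilon>0.$$

The same argument, applied to the indicator of a ball, bounds the $L^p$ norm of $\max_i\#\{j:|X_j-X_i|\le Ch\}$ by $Cn^{1+\varepsilon}h^q$.

Take $\xi_{ij}=1_{\{|i-j|>l\}}L_h^\circ(X_i,X_j)$ in Proposition 1. Row sums over progressions are at most $4Z$ in modulus, and

$$\sum_j\xi_{ij}^2\le Ch^{-2q}\#\{j:|X_j-X_i|\le Ch\}+Cn.$$

We may take $\Gamma=Ch^{-q}\le C(n/h^q)^{1/2}$. Thus $\|T_l(L,h)-ET_l(L,h)\|_p\le Cn^{1+\varepsilon}h^{-q/2}$ for all $p$ and $\varepsilon$. Markov's inequality and the Borel–Cantelli lemma give (4.10) for $L$, uniformly over $l$ and over any grid of polynomially many bandwidths.

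Choose the grid so that each $h\in H_n$ has a grid point $h'$ with $|h'/h-1|\le\delta/n^2$. For large $n$,

$$(J^{-\delta})_{h'}-C/n\le J_h\le(J^{+\delta})_{h'}+C/n .$$

Since $\int(J^{+\delta}-J^{-\delta})\le C/n$, it follows that

$$T_l(J^{-\delta},h')-Cn\le T_l(J,h)\le T_l(J^{+\delta},h')+Cn.$$

The expectations of the two bounds differ by at most $Cn$, because the $d_r$ are uniformly bounded. This proves (4.10).

Put $u_h=K_h*f-f$ and $w_i=N_l^{-1}\#\{j:|i-j|>l\}$. Direct expansion gives

$$\mathrm{ISE}(h)=\frac{\|K\|_2^2}{nh^q}+\|u_h\|_2^2+O(n^{-1})+\frac{T_0(K*K,h)}{n^2}+\frac2n\sum_i\{K_h*u_h(X_i)-EK_h*u_h(X_i)\},$$

$$CV_l(h)=\mathrm{ISE}(h)-\frac{2T_l(K,h)}{N_l}-\sum_i\Big(4w_i-\frac2n\Big)\{u_h(X_i)-Eu_h(X_i)\}+Z_{n,l},$$

with $Z_{n,l}$ free of $h$.

The functions $u_h$ and $K_h*u_h$ are bounded by $Ch^\nu$ and are Lipschitz in $h$ for the supremum norm. Also $w_i\le C/n$. By (4.3) and another grid argument, both sums over $i$ are almost surely $O(n^{\varepsilon-1/2}h^\nu)$, uniformly in $h$ and $l$. Next,

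$$n^{-1/2}h^\nu+n^{-1}h^{-q/2}\le Ch^{q/2}M_n(h).$$

For $\varepsilon<bq/2$, these sums and the errors from (4.10) therefore contribute $o(M_n(h))$. Finally $K*K$ has the integrable Fourier transform $\hat K^2$, so (4.1) gives $\Delta_0(K*K,h)=o(nM_n(h))$. □

**4.5. Proof of Lemma 3.** For real $g\in L^2$ write

$$\langle g\rangle_y=\int g(x)K(x/y)\,dx,\qquad\|g\|_K=\sup_{y\ge1}y^{-q/2}|\langle g\rangle_y|\le\|K\|_2\|g\|_2 .$$

Call $g$ a *test function* if it is even, bounded and compactly supported, and $\langle g\rangle_1\ge1$. Call it *normalized* if $\langle g\rangle_1=\|g\|_K=1$. Since $1\le\|K\|_\infty\|g\|_1$, a test function satisfies

$$\|g\|_2^2+\|g\|_\infty\le C\|g\|_1\|g\|_\infty.\tag{4.11}$$

Every test function can be normalized. The function $y\mapsto\langle g\rangle_y$ is bounded and continuous, so the supremum defining $\|g\|_K$ is attained at some $y\ge1$, where $|\langle g\rangle_y|\ge y^{q/2}$. Replace $g(x)$ by $y^qg(yx)/\langle g\rangle_y$. A change of variables shows that the result is normalized. It also shows that none of $\|\hat g\|_\infty$, $\|g*g\|_K$, $\|g\|_1\|g\|_\infty$ and the radius of the support has increased.

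We apply Proposition 2 with $m\le n$ and $\gamma=g_{h_*}$, where $g$ is normalized. Then $G=\|\hat g\|_\infty$ and $\int K_h\gamma=h^{-q}\langle g\rangle_{h/h_*}$. This integral equals $h_*^{-q}$ at $h=h_*$ and is at most $(hh_*)^{-q/2}$ for $h\ge h_*$. Likewise $|\int K_h(\gamma*\gamma)|\le h_*^{-q}\|g*g\|_K$ for $h\ge h_*$. Put

$$\vartheta=1-(1+1/\Lambda)^{-q/2},\qquad\Sigma_l=\sum_{l<r<n}(1-r/n)c_r .$$

Recall that $d_r=0$ for $r>m$. If $\Sigma_l\ge0$ and $h\ge(1+1/\Lambda)h_*$, then (4.5) gives

$$\begin{aligned}h_*^q\{\Delta_l(K,h_*)-\Delta_l(K,h)\}\ge{}&\beta\vartheta\Sigma_l-\beta\|g*g\|_K\sum_{r>l}|\tilde c_r|\\&-Ch_*^q\big(\|c\|_1G+\|c\|_1^2G^2+me^{-1/(Cv)}\big).\end{aligned}\tag{4.12}$$

It remains to choose $c$ and $g$ so that the right side exceeds $\Lambda$ while $\omega$ is small and $v\to0$.

*Situation* (ii). Let $n\to\infty$ with $l=l_n$ and $lh_n^q\to\infty$. Fix any normalized $g$, obtained for instance from $K/\|K\|_2^2$. We use the coefficients from Fejér's example of a divergent Fourier series [Zygmund (1959), Chapter VIII]. Set

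$$c_{l+j}=\varepsilon/j\quad\text{for }l/D\le|j|\le l/2,$$

and $c_r=0$ otherwise, with $m=\lfloor3l/2\rfloor\le3n/4$.

The partial sums of $\sum j^{-1}\sin j\theta$ are uniformly bounded, so $\omega\le C\varepsilon$ whatever the value of $D$. On the other hand $\Sigma_l\ge\frac14\varepsilon\{\log(D/2)+o(1)\}$. First choose $\varepsilon$ so small that the term $C\omega$ in (4.4) is below $1/(2\Lambda)$. Then choose $D$ so large that $\frac14\beta\vartheta\varepsilon\log(D/2)>\Lambda$.

We have $\tilde c_r=0$ for $r>l$, $\|c\|_1=O(1)$, and $v=O(1/(lh_n^q))\to0$. In particular $h_*^qme^{-1/(Cv)}\to0$. The negative terms in (4.12) thus tend to zero, and the lemma follows.

*Situation* (i). Suppose that, for $n$ in an infinite set, we have test functions $g$ with support of radius $o(1/h_n)$ such that, for some $\tau<2\nu/(2\nu+q)$,

$$\|\hat g\|_\infty\to0,\qquad\|g*g\|_K\to0,\qquad\|g\|_1\|g\|_\infty=O(n^\tau).\tag{4.13}$$

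Normalize them. Take $m=n$ and $c_r=L/n$ for $1\le r\le n$, where $L$ is fixed with $\beta\vartheta L/9>\Lambda$. For large $n$,

$$\Sigma_l=LN_l/(2n^2)\ge L/9\qquad\text{for all }l\le n/2.$$

Also $\sum_r|\tilde c_r|\le L^2$ and $\omega=L\|\hat g\|_\infty\to0$. By (4.11), $v=O(n^\tau/(nh_n^q))$, which is a negative power of $n$. Now (4.4) and (4.12) give the lemma. They also give $\alpha(1)=o(n^{-t})$ whenever $\|\hat g\|_\infty=o(n^{-t})$. We finish by constructing such test functions.

*A general kernel with $\int|\hat K|=\infty$.* Let $\Phi(R)=(2\pi)^{-q}\int_{|u|\le R}|\hat K|$. Then $\Phi(R)\to\infty$, while $\Phi(R)=o(R^{q/2})$ because $\hat K\in L^2$. Maximizing $R^{-q/2}\Phi(R)$ over half-lines $[R_0,\infty)$ yields arbitrarily large $R$ such that

$$\Phi(yR)\le y^{q/2}\Phi(R)\qquad\text{for all }y\ge1.$$

For such an $R$ define $g_0$ by $\hat g_0=\Phi(R)^{-1}\operatorname{sign}(\hat K)1_{\{|u|\le R\}}$. It is real, even, bounded and square integrable. By Parseval's identity $\langle g_0\rangle_1=1$ and $|\langle g_0*g_0\rangle_y|\le\Phi(yR)/\Phi(R)^2$. Hence $\|g_0*g_0\|_K\le1/\Phi(R)$.

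Put $g(x)=2g_0(x)\prod_{j=1}^q(1-|x_j|/D)_+$. The product is a characteristic function, so $\|\hat g\|_\infty\le2/\Phi(R)$. As $D\to\infty$ we have $g\to2g_0$ in $L^2$. Since the transforms are uniformly bounded, also $g*g\to4g_0*g_0$ in $L^2$. For large $D$, therefore, $g$ is a test function with $\|g*g\|_K\le5/\Phi(R)$. Letting $R\to\infty$, and assigning a sufficiently large $n$ to each $g$, we obtain (4.13) and the support condition. This proves the lemma in situation (i).

For the kernels of Theorem 3 we verify (4.13) with $\|\hat g\|_\infty=o(n^{-t})$. This also shows that $\hat K$ is not integrable, since $1\le\langle g\rangle_1\le\|\hat g\|_\infty\|\hat K\|_1$.

*The kernels of Theorem* 3(a). Put $s'=(q-1)/2-s>0$. The function $y^s1_{\{y>0\}}$ is not a polynomial, so some smooth compactly supported $\chi$ has $\int_0^\infty\chi^{(q)}(y)y^s\,dy\ne0$. Set

$$g(x)=C_1\delta^{-1-s}\chi^{(q)}\{(1-|x|)/\delta\}.$$

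In polar coordinates one sees that, for a suitable real $C_1$, $\langle g\rangle_1\to2$ as $\delta\to0$. Also $\|g\|_1\|g\|_\infty\le C\delta^{-1-2s}$.

Let $\Omega$ be the Fourier transform of surface measure on the unit sphere. The standard Bessel estimates give $|\partial_r^j\Omega(ru)|\le C(1+|u|)^{j-(q-1)/2}$ for $1/2\le r\le2$ and $j\le q$. We bound the radial integral for $\hat g$ both directly and after $q$ integrations by parts. This gives

$$|\hat g(u)|\le C\delta^{-s}(1+|u|)^{-(q-1)/2}\min\{1,\delta^q(1+|u|)^q\}\le C\delta^{s'}.$$

The kernel is a linear combination of those in Remark 2.1 with exponents $s,s+1,\dots$, so $|\hat K(u)|\le C|u|^{s'-q}$. Splitting the next integral at $|u|=1/\delta$, we get

$$|\langle g*g\rangle_y|\le Cy^{s'}\int|\hat g(u)|^2|u|^{s'-q}\,du\le Cy^{s'}\big(\delta^{s'}+\delta^{q-s'}\|g\|_2^2\big)\le Cy^{s'}\delta^{s'}.$$

Since $s'<q/2$, it follows that $\|g*g\|_K\to0$. Taking $\delta=n^{-\tau/(1+2s)}$ gives (4.13) with $\|\hat g\|_\infty=O(n^{-\tau s'/(1+2s)})$. This is $o(n^{-t})$ when $\tau$ is close enough to $2\nu/(2\nu+q)$.

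*The kernel of Theorem* 3(b). Let $K_0$ be the trapezoidal density that equals $1/3$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\chi|\le1$ and $\int\chi=0$. Let $(\epsilon_k)$ be the Rudin–Shapiro signs, for which $\sup_\theta|\sum_{k<N}\epsilon_ke^{ik\theta}|\le C\sqrt N$ [Rudin (1959)]. With $\delta_j=2^{-j^2}$, define

$$P_j(x)=\sum_{0\le k<2^{j^2-j}}\epsilon_k\,\chi\Big(\frac{|x|-2^{-j}}{\delta_j}-k\Big),\qquad K=K_0+\frac13\sum_{j\ge1}\delta_j^sP_j.\tag{4.14}$$

The $P_j$ have integral zero and are supported in the disjoint sets $2^{-j}<|x|<2^{1-j}$. The functions $\delta_j^sP_j$ have uniformly bounded Hölder norms of exponent $s$. So $K$ is an even probability density, Hölder continuous with exponent $s$.

Take $g=C_12^j\delta_j^{-s}P_j$ with $C_1=3/(2\int\chi^2)$. Then $\langle g\rangle_1=1$,

$$\|\hat g\|_\infty\le C2^j\delta_j^{1/2-s},\qquad\|g\|_1\|g\|_\infty\le C2^j\delta_j^{-2s},$$

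and, because $s<1/4$,

$$\|g*g\|_K\le C\|\hat g\|_\infty\|g\|_2\le C4^j\delta_j^{1/2-2s}\to0 .$$

With $n=\lceil(2^j\delta_j^{-2s})^{1/\tau}\rceil$ we obtain (4.13) and $\|\hat g\|_\infty\le n^{-\tau(1-2s)/(4s)+o(1)}$. This is $o(n^{-t})$ when $\tau$ is close enough to $4/5$. □
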